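# M-STEP PRECONDITIONERS WITHOUT SYMMETRY: SHARP CONDITIONS FOR POSITIVE DEFINITENESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When $K$ and $P$ are symmetric, the preconditioner obtained from $m$ steps of the splitting $K=P-Q$ is known to be positive definite exactly when $P$ ($m$ odd) or $P+Q$ ($m$ even) is. We prove this criterion with neither matrix symmetric. The symmetric parts must satisfy a nondegeneracy condition, and the skew parts must satisfy an explicit bound that is independent of the order of the matrices. For positive definite $K$ and $m\ge3$ the bounds are optimal up to an absolute factor. For odd $m\to\infty$ we find the best constant when the symmetrized iteration has a fixed spectral radius greater than one. When $K$ and $P+Q$ are positive definite, the exact worst-case threshold for the skew part of $K$, measured against the symmetric part of $P+Q$, is $\tan(\pi/2m)$, with no restriction on the skew part of $P$.

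## 1. Introduction

Let

$$Ku=f \tag{1.1}$$

be a real $N\times N$ linear system, and let $K=P-Q$ with $P$ nonsingular and $G=P^{-1}Q$. An $m$-step preconditioner for (1.1) replaces a residual $r$ by the vector $z_m$ computed from

$$z_0=0,\qquad Pz_j=Qz_{j-1}+r,\quad j=1,\dots,m. \tag{1.2}$$

Thus $z_m=Cr$, where

$$C=(I+G+\cdots+G^{m-1})P^{-1}, \tag{1.3}$$

and the preconditioning matrix is $M=C^{-1}$.

For any square matrix $B$ we write $B_H=(B+B^T)/2$ and $B_S=(B-B^T)/2$. We call $B$ positive definite if $x^TBx>0$ for all real $x\ne0$. The statement that $M$ is positive definite includes its existence, and so is equivalent to the same statement about $C$. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite.

Adams [1983, Theorem 1] took $K$ symmetric positive definite and $P$ symmetric. She proved that $M$ is then symmetric, and that it is positive definite if and only if the matrix

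$$T=\begin{cases}P,& m\text{ odd},\\ P+Q,& m\text{ even}\end{cases} \tag{1.4}$$

is positive definite. This extended a result of Dubois, Greenbaum, and Rodrigue [1979]. Morikuni [2019, Theorem 2.6] removed the definiteness of $K$, but kept the symmetry of both $K$ and $P$. Our purpose is to determine how much of that symmetry is needed.

Section 2 proves the criterion for nonsymmetric $K$ and $P$ and shows how far its hypothesis can be relaxed. It then gives the exact bound for positive definite $K$ and $P+Q$, by an argument that also allows the splitting to change at each step. Section 3 applies the results to the conjugate gradient method.

## 2. m-Step Preconditioners without Symmetry

### 2.1. Conditions for M to Be Positive Definite

We compare the given splitting with the symmetrized splitting $K_H=P_H-Q_H$, under the following nondegeneracy condition.

**(H)** $P_H$ and $T_H$ are nonsingular, and one real congruence diagonalizes both $P_H$ and $K_H$.

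Such a congruence exists whenever one of $K$, $P$, $P+Q$ is positive definite. All of (H) holds if $K$ and $T$ are both positive definite.

Under (H), choose $X$ so that $X^TP_HX$ and $X^TQ_HX$ are diagonal and $X^TT_HX$ has diagonal entries $\pm1$. Let $|x|=\|X^{-1}x\|_2$, and let $\|\cdot\|$ be the induced matrix norm. If $T$ is positive definite, then $|x|^2=x^TTx$.

Let $G_0=P_H^{-1}Q_H$, and let $C_0$ be the matrix (1.3) of the symmetrized splitting. Note that $\|G_0\|$ is the spectral radius of $G_0$. Put

$$n=\lfloor (m-1)/2\rfloor,\qquad \rho=\max(1,\|G_0\|),\qquad \Lambda=1+\rho+\cdots+\rho^n .$$

The departure from symmetry is measured by

$$\varepsilon=\max\left\{\|P_H^{-1}P_S\|,\ \rho^{-1}\|P_H^{-1}Q_S\|,\ \|T_H^{-1}T_S\|\right\}. \tag{2.1}$$

Without symmetry, the eigenvalues of $G$ do not decide whether $C$ is positive definite. We use instead an identity that pairs the iteration with its transpose. For sequences of vectors $u=(u_0,\dots,u_n)$ and $v=(v_0,\dots,v_n)$, with $u_{-1}=v_{-1}=0$, define the inner product

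$$\langle u,v\rangle=\begin{cases}\dfrac12\displaystyle\sum_{j=0}^n(u_j+u_{j-1})^T(v_j+v_{j-1})+\dfrac12u_n^Tv_n,& m\text{ odd},\\[3mm] \displaystyle\sum_{j=0}^n u_j^Tv_j,& m\text{ even}.\end{cases} \tag{2.2}$$

Its norm is denoted by $\|\cdot\|_*$. A matrix acts on a sequence term by term.

**Lemma 1.** *If $v_j=G^jP^{-1}r$ and $u_j=(P^{-T}Q^T)^jP^{-T}r$, then $r^TCr=\langle u,Tv\rangle$.*

**Proof.** Put $c_k=r^TG^kP^{-1}r$. Since $u_i^T=r^TG^iP^{-1}$, we have $u_i^TPv_j=c_{i+j}$ and $u_i^TQv_j=c_{i+j+1}$. Expanding $\langle u,Tv\rangle$ gives $\sum_{j=0}^nc_{2j}+\sum_{j=1}^nc_{2j-1}$ for odd $m$, and $\sum_{j=0}^n(c_{2j}+c_{2j+1})$ for even $m$. In both cases this is $c_0+\cdots+c_{m-1}$. ∎

For even $m$, Lemma 1 is a two-sided version of equation (2.6) of Adams [1983]. We can now state the criterion.

**Theorem 1.** *Let $K=P-Q$ satisfy (H), with $P$ nonsingular. Neither $K$ nor $P$ need be symmetric.*

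1. *If $\varepsilon\Lambda\le1/7$, then $C_H$ has the same inertia as $T_H$. In particular, the positive definiteness of $M$ is then equivalent to that of $P$ when $m$ is odd, and to that of $P+Q$ when $m$ is even.*
2. *If $m$ is even, $K$ is positive definite, and $\varepsilon\le 2/(7m)$, then, whatever the value of $\rho$, the positive definiteness of $M$ is equivalent to that of $P+Q$.*

**Proof.** Replacing $P,Q$ by $X^TPX,X^TQX$ changes $C$ and $T$ by congruences. We may therefore assume that the norm is Euclidean, that $P_H$ and $G_0$ are diagonal, and that $T_H=\operatorname{diag}(\pm1)$. In particular $\|T_S\|\le\varepsilon$. Put

$$Z=P_H^{-1}P_S,\qquad E=P_H^{-1}Q_S-G_0Z,$$

so that $\|Z\|\le\varepsilon$ and $\|E\|\le2\rho\varepsilon$. Define an operator on sequences by

$$(Fv)_j=\sum_{k=0}^jF_kv_{j-k},\qquad F_0=-Z,\qquad F_k=G_0^{k-1}E\quad(k\ge1). \tag{2.3}$$

Then $\|F_k\|\le2\varepsilon\rho^k$ for all $k$.

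Fix $r\neq0$. Let $u,v$ be as in Lemma 1, and let $y_j=G_0^jP_H^{-1}r$. The equations $Pv_0=r$ and $Pv_j=Qv_{j-1}$ can be written as

$$(I+Z)v_0=y_0,\qquad (I+Z)v_j=G_0(I+Z)v_{j-1}+Ev_{j-1}.$$

Solving this recurrence gives $v=y+Fv$. Transposing $P$ and $Q$ changes the signs of $Z$ and $E$, so $u=y-Fu$. Hence $a=(v+u)/2$ and $b=(v-u)/2$ satisfy

$$a=y+F^2a,\qquad b=Fa. \tag{2.4}$$

Lemma 1, applied to the given splitting and to the symmetrized one, yields

$$r^TCr=\langle a,T_Ha\rangle-\langle b,T_Hb\rangle+2\langle a,T_Sb\rangle,\qquad r^TC_0r=\langle y,T_Hy\rangle. \tag{2.5}$$

To prove (1) we need a norm in which $F$ is small. For even $m$ let $\|v\|_\#=\|v\|_*$. For odd $m$ let

$$\|v\|_\#^2=\frac12\sum_{j=0}^n|v_j+v_{j-1}|^2+\frac12\max_j|v_j|^2 .$$

In both cases $\|v\|_*\le\|v\|_\#$, and the shift $v\mapsto(0,v_0,\dots,v_{n-1})$ does not increase $\|\cdot\|_\#$. The norm of a convolution such as (2.3) is therefore at most the sum of the norms of its coefficients. Thus

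$$\|F\|_\#\le\eta:=2\varepsilon\Lambda .$$

Since $G_0$ is diagonal, $|y_j|^2$ is a sum of nonnegative geometric sequences, and so is convex in $j$. It follows that $\max_j|y_j|=\max(|y_0|,|y_n|)$, and hence

$$\|y\|_\#\le\sqrt2\,\|y\|_*,\qquad \max_j|y_j|\le\sqrt2\,\|y\|_* . \tag{2.6}$$

Scale $r$ so that $\|y\|_*=1$. By hypothesis $\eta\le2/7$, so $\alpha:=\sqrt2/(1-\eta^2)<1.54$. From (2.4) and (2.6),

$$\|a\|_\#\le\alpha,\qquad\|b\|_\#\le\eta\alpha,\qquad\|a-y\|_\#\le\eta^2\alpha .$$

Substituting in (2.5) and using $2\varepsilon\le\eta$, we obtain

$$|r^T(C-C_0)r|\le\eta^2\alpha(\alpha+1)+\eta^2\alpha^2+2\varepsilon\eta\alpha^2\le(3\alpha^2+\alpha)\eta^2\le\tfrac{35}{4}\eta^2 . \tag{2.7}$$

Because $G_0$ and $P_H$ are diagonal, $\|y\|_*^2=r^TDr$ for a positive diagonal matrix $D$, and $C_0=T_HD$. So (2.7) says that

$$\|D^{-1/2}C_HD^{-1/2}-T_H\|\le35(\varepsilon\Lambda)^2\le\tfrac57 . \tag{2.8}$$

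The eigenvalues of $T_H$ are $\pm1$, so a symmetric perturbation of this size changes none of their signs. This proves (1).

For (2), write $T_H=\operatorname{diag}(t_i)$ and $K_H=\operatorname{diag}(k_i)$, where $k_i>0$. The diagonal entries of $G_0$ are $g_i=(t_i-k_i)/(t_i+k_i)$. Thus $|g_i|<1$ if $t_i=1$, and $|g_i|>1$ if $t_i=-1$. If $T$ is positive definite, then $\rho=1$ and $\Lambda=m/2$, and part (1) shows that $M$ is positive definite.

Otherwise $\rho=|g_i|$ for some $i$ with $t_i=-1$. Take $r=P_He_i$, so that $y_j=g_i^je_i$. In the norm $\max_j\rho^{-j}|v_j|$, the sequence $y$ has norm one, and $F$ has norm at most

$$\sum_{k=0}^n\rho^{-k}\|F_k\|\le m\varepsilon\le\tfrac27 .$$

Now put $\eta=m\varepsilon$ and define $\alpha$ from $\eta$ as before. Then (2.4) gives

$$|a_j|\le\alpha\rho^j,\qquad |b_j|\le\eta\alpha\rho^j,\qquad |a_j-y_j|\le\eta^2\alpha\rho^j .$$

The computation (2.7), applied to each $j$ separately, yields

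$$u_j^TTv_j\le y_j^TT_Hy_j+\tfrac57\rho^{2j}=-\tfrac27\rho^{2j}.$$

By Lemma 1, $r^TCr<0$, and $M$ is not positive definite. ∎

The theorems of Adams and Morikuni are the case $\varepsilon=0$. To see this, note that $C^T$ is the matrix (1.3) of the transposed splitting, so $C$ is symmetric if $K$ and $P$ are. It remains to check that (H) then holds as soon as either $T$ or $M$ is positive definite. For $T$ this is clear.

If $M$ is positive definite, then $CP$ and $CK$ are commuting polynomials in $G$ that are self-adjoint in the inner product $x^TMy$. A common orthonormal eigenbasis diagonalizes $P$ and $K$ by congruence. Also $T$ is nonsingular, since for even $m$ the matrix $P^{-1}T=I+G$ is a factor of $CP$.

### 2.2. Analysis of the Bounds

For odd $m$ the symmetric theory does not require the iteration to converge. Neither does Theorem 1, but for $\rho>1$ its bound on $\varepsilon$ decreases exponentially with $m$. We show next that this cannot be avoided.

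For odd $m\ge3$ and $\rho\ge1$, consider all splittings, of any order, that have this value of $\rho$ and for which $K$ and $P$ are positive definite but $M$ is not. Let $\varepsilon_m(\rho)$ be the infimum of $\varepsilon$ over these splittings. Let $\varepsilon_m^{\rm sym}(\rho)$ be the infimum over those in which $K$ is also symmetric.

**Theorem 2.**

1. *For all odd $m\ge3$ and all $\rho\ge1$, we have $\ 1/7\le\Lambda\,\varepsilon_m(\rho)\le4\pi$.*
2. *For fixed $\rho>1$, as $m\to\infty$ through odd values,*
$$\Lambda\,\varepsilon_m(\rho)\to\sqrt{\frac{\rho+1}{8\rho}},\qquad \Lambda\,\varepsilon^{\rm sym}_m(\rho)\to\sqrt{\frac{\rho}{2(\rho+1)}} .$$
3. *For every even $m\ge4$ there is a splitting with $K$ and $P+Q$ positive definite, $\rho=1$, $\varepsilon\le2\pi/m$, and $C=0$.*

**Proof.** The lower bound in (1) follows from Theorem 1. For the upper bound we take $P=I$ and distinguish two cases.

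If $\Lambda\le4m\rho$, let $Q$ be the direct sum of the scalar $-\rho$ and the plane rotation through $(m-1)\pi/m$. Then $K$ is positive definite, $C$ vanishes on the plane, and

$$\varepsilon=\rho^{-1}\sin(\pi/m)\le4\pi/\Lambda .$$

Now let $\Lambda>4m\rho$. From $\Lambda\le(n+1)\rho^n$ we get $\rho^n>6$. From $\Lambda<\rho^{n+1}/(\rho-1)$ we get $(\rho-1)\rho^{-n}<1/(4m)$. Hence the number

$$t=8(\rho^2-1)\rho^{-m}\le16(\rho-1)\rho^{-2n}$$

satisfies $0<t<1/m$ and $t<(\rho-1)/2$. Put

$$Q=-\begin{bmatrix}1&-\delta\\ \delta&\rho\end{bmatrix},\qquad\delta=\sqrt{t(\rho-1-t)}.$$

Then $K$ is positive definite, and $\varepsilon=\delta/\rho\le4(\rho-1)\rho^{-n-1}<4/\Lambda$. The eigenvalues of $-Q$ are $\lambda_1=1+t$ and $\lambda_2=\rho-t>\lambda_1$. The matrix $C$ is the polynomial $(1+\lambda^m)/(1+\lambda)$ evaluated at $-Q$. Interpolation at $\lambda_1,\lambda_2$ gives

$$C_{11}=\delta^2\,\frac{\phi(\lambda_1)-\phi(\lambda_2)}{\lambda_2-\lambda_1},\qquad\phi(\lambda)=\frac{1+\lambda^m}{\lambda^2-1}.$$

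This entry is negative, because

$$\phi(\lambda_1)\le\frac{1+e}{2t}<\frac2t,\qquad\phi(\lambda_2)\ge\frac{\rho^m(1-1/m)^m}{\rho^2-1}\ge\frac{\rho^m}{4(\rho^2-1)}=\frac2t .$$

This proves (1).

For (2) we use the notation of the proof of Theorem 1. Here $P_H=T_H=I$, and the eigenvalues of $G_0$ lie in $[-\rho,1)$. We have $\|E\|\le\beta\varepsilon$ with $\beta=2\rho$. If $K$ is symmetric, then $E=(I-G_0)Z$, and we take $\beta=1+\rho$ instead. In either case the asserted limit is

$$c_*=\beta^{-1}\sqrt{\rho(\rho+1)/2}.$$

Fix $c>0$ and suppose that $\varepsilon\Lambda\le c$, so that $\varepsilon=O(\rho^{-n})$. The error terms below are bounded in terms of $\rho$, $c$ and $m$ alone. We have $\|F\|_\#\le2c$. The $k$-th coefficient of the convolution $F^2$ has norm at most $4\varepsilon^2(k+1)\rho^k$, so

$$\|F^2\|_\#\le4c^2(n+1)/\Lambda=o(1).$$

Write $Fy=-Zy+p$, where $p_j=\sum_{i<j}G_0^{j-1-i}Ey_i$. By (2.4) and (2.6), both $\|a-y\|_*$ and $\|b-p\|_*$ are $o(1)\|y\|_*$, and $\|p\|_*=O(1)\|y\|_*$. Thus (2.5) becomes

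$$r^TCr=(1+o(1))\|y\|_*^2-\|p\|_*^2 . \tag{2.9}$$

Let $\|y\|_*=1$. The location of the eigenvalues of $G_0$ gives $\|(I+G_0)G_0^k\|\le2+(\rho-1)\rho^k$. For $j\ge1$,

$$p_j+p_{j-1}=Ey_{j-1}+\sum_{i\le j-2}(I+G_0)G_0^{j-2-i}Ey_i .$$

Together with (2.6), these facts give

$$|p_j+p_{j-1}|\le\sqrt2\,\beta\varepsilon(\rho^{j-1}+2j),\qquad|p_n|\le\sqrt2\,\beta\varepsilon\,\frac{\rho^n}{\rho-1}.$$

Since $p_0=0$ and $\Lambda\sim\rho^{n+1}/(\rho-1)$, it follows that

$$\|p\|_*^2\le\beta^2\varepsilon^2\rho^{2n}\left[\frac1{\rho^2-1}+\frac1{(\rho-1)^2}\right]+o(1)\le(c/c_*)^2+o(1).$$

If $c<c_*$ and $m$ is large enough, (2.9) shows that every splitting under consideration has $C$ positive definite.

Now let $c>c_*$ and $\varepsilon=c/\Lambda$. Fix $h\in(-1,0)$ and take

$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad P=I+\varepsilon J,\qquad Q=\operatorname{diag}(h,-\rho)+(\beta-\rho)\varepsilon J .$$

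The quantity (2.1) equals this $\varepsilon$. Both $K$ and $P$ are positive definite, and $K$ is symmetric when $\beta=1+\rho$. For $r=e_1$ we have $Ee_1=\beta\varepsilon e_2$, and

$$y_j=h^je_1,\qquad p_j=\beta\varepsilon\,\frac{h^j-(-\rho)^j}{\rho+h}\,e_2 .$$

For a real number $g$, the sequence $(g^je_i)$ has squared norm $1+g+\cdots+g^{m-1}$ in (2.2). Therefore (2.9) gives

$$\lim_{m\to\infty}C_{11}=\frac1{1-h}-\left(\frac c{c_*}\right)^2\frac{(\rho-1)^2}{2(\rho+h)^2}.$$

This is negative when $h$ is close to $-1$, which proves (2).

For (3), take $P=I$ and let $Q$ be the plane rotation through $2\pi/m$. Then $I\pm Q$ are positive definite, $C=0$, and $\varepsilon=\max\{\sin(2\pi/m),\tan(\pi/m)\}\le2\pi/m$. ∎

### 2.3. Varying the Splitting, and the Exact Bound

When $K$ and $P+Q$ are positive definite, only the skew part of $K$ has to be restricted, and the best bound can be found for every $m$. The argument allows step $j$ of (1.2) to use its own splitting $K=P_j-Q_j$. We continue to write $z_m=Cr$ and $M=C^{-1}$.

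We need a discrete isoperimetric inequality. Inequalities of this kind are classical (see Fan, Taussky, and Todd [1955]), and we prove the form that is used here. In this subsection $|\cdot|$ is the Euclidean norm.

**Lemma 2.** *Let $Y$ be skew-symmetric with $\|Y\|_2\le1$. Let $\theta_1,\dots,\theta_m\in(0,\pi/2)$ have sum $\Theta<\pi$. For any vectors $z_0=0,z_1,\dots,z_m$,*

$$\sum_{j=1}^m\cot\theta_j\,|z_j-z_{j-1}|^2+2\sum_{j=1}^mz_j^TYz_{j-1}\ \ge\ \cot\Theta\,|z_m|^2 .$$

**Proof.** For $m=1$ equality holds. For the induction step put

$$z=z_{m-1},\quad d=z_m-z,\quad c_1=\cot(\Theta-\theta_m),\quad c_2=\cot\theta_m,\quad c=\cot\Theta .$$

Since $z^TYz=0$, it suffices to show that

$$c_1|z|^2+c_2|d|^2+2d^TYz-c|z+d|^2=(c_1-c)|z|^2+(c_2-c)|d|^2+2d^T(Y-cI)z$$

is nonnegative. The numbers $c_1-c$ and $c_2-c$ are positive. By the addition formula for the cotangent, their product is $1+c^2$. Since $Y$ is skew-symmetric, $\|Y-cI\|_2^2\le1+c^2$. The Cauchy–Schwarz inequality completes the step. ∎

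**Theorem 3.** *Let $K=P_j-Q_j$ with $P_j$ nonsingular, $j=1,\dots,m$. Suppose that a symmetric positive definite matrix $W$ and angles $\theta_j\in(0,\pi/2)$, with sum $\Theta$, satisfy*

$$\|W^{-1/2}K_SW^{-1/2}\|_2\le1,\qquad(P_j+Q_j)_H\succeq\cot\theta_j\,W . \tag{2.10}$$

1. *If $\Theta<\pi$, then $M$ exists and $\ 2M_H\succeq K_H+\cot\Theta\,W$. In particular, $M$ is positive definite if $K$ is positive definite and $\Theta\le\pi/2$.*
2. *For any such angles with $\Theta>\pi/2$, there are $2\times2$ matrices satisfying (2.10) for which $K$ is positive definite and $M$ is not.*

**Proof.** With $d_j=z_j-z_{j-1}$, step $j$ reads

$$2r=(P_j+Q_j)d_j+K(z_j+z_{j-1}).$$

Multiply by $d_j^T$ and sum over $j$. The terms in $K_H$ telescope, leaving

$$2r^Tz_m=z_m^TK_Hz_m+\sum_{j=1}^md_j^T(P_j+Q_j)_Hd_j+2\sum_{j=1}^mz_j^TK_Sz_{j-1}. \tag{2.11}$$

Apply Lemma 2 to the vectors $W^{1/2}z_j$ and the matrix $Y=W^{-1/2}K_SW^{-1/2}$. This gives

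$$2r^Tz_m\ge z_m^T(K_H+\cot\Theta\,W)z_m,$$

which is the inequality in (1), provided that $C$ is nonsingular.

To check this, suppose that $z_m=0$. Apply Lemma 2 with slightly larger angles $\theta_j'$. Then (2.11) gives

$$0\ge\sum_j(\cot\theta_j-\cot\theta_j')\,d_j^TWd_j .$$

Hence every $d_j$ vanishes, and $r=0$. This proves (1).

For (2), decreasing the angles only strengthens (2.10), so we may assume that $\pi/2<\Theta<\pi$. Identify the matrix $xI+yJ$ with the complex number $x+iy$. Take $W=1$, $K=\delta+i$ with $\delta>0$, and $P_j+Q_j=\cot\theta_j$. As $\delta\to0$, the iteration matrices $G_j=P_j^{-1}Q_j$ tend to $e^{-2i\theta_j}$. The real part of $C=(1-G_m\cdots G_1)/K$ therefore tends to $\sin2\Theta<0$. ∎

For a single splitting the bound is also necessary for each prescribed pair of matrices $(P+Q)_H$ and $K_S$, in the following sense.

**Theorem 4.** *Let $m\ge2$. Let $S$ be skew-symmetric, and let $A$ be symmetric and nonsingular. If $m$ is odd, assume that $A$ is positive definite. The following statements are equivalent.*

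1. *$M$ is positive definite for every splitting $K=P-Q$ with $P$ nonsingular, $K$ positive definite, $K_S=S$, and $(P+Q)_H=A$.*
2. *$A$ is positive definite, and the spectral radius $\sigma$ of $A^{-1}S$ satisfies*
$$\sigma\le\tan\frac{\pi}{2m}. \tag{2.12}$$

**Proof.** If (2) holds, apply Theorem 3 with $W=\tan(\pi/2m)A$ and $\theta_j=\pi/2m$. This gives (1).

Conversely, assume (1). If $m$ is even, take $P+Q=A$ and $K=tI+S$, and let $t\to\infty$. Then $G=-I+2A/t+O(t^{-2})$, so

$$t^2C=t^2(I-G^m)K^{-1}\to2mA .$$

Hence $A$ is positive semidefinite. Being nonsingular, it is positive definite.

For either parity we may now assume, after a congruence, that $A=I$. Suppose that $\theta=\arctan\sigma>\pi/2m$. After an orthogonal change of basis, $S$ has the direct summand $\sigma J$. On the complementary subspace take $P+Q=I$ and $K=I+S$.

On the plane we use complex notation as before. We must choose $R=P+Q$ with real part $1$, and $K$ with positive real part and imaginary part $\sigma$, so that

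$$C=\frac{1-G^m}{K},\qquad G=\frac{R-K}{R+K},$$

has $\operatorname{Re}C\le0$. Any such choice makes $P=(R+K)/2$ nonsingular.

If $m\theta\le\pi$, take $R=1-i\delta$ and $K=i\sigma R$, with $\delta>0$. Then $G=e^{-2i\theta}$. If $m\theta=\pi$, then $C=0$. Otherwise $\operatorname{Re}C\to\sigma^{-1}\sin2m\theta<0$ as $\delta\to0$.

If $m\theta>\pi$, then $m\ge3$ and $\tan(\pi/m)<\sigma$. For $s>1$ put

$$g=se^{-2\pi i/m},\qquad \frac{1-g}{1+g}=\xi+i\zeta .$$

Then $\xi<0$. As $s\to1$ we have $\xi\to0$ and $\zeta\to\tan(\pi/m)$. Take

$$\tau=(\sigma-\zeta)/\xi,\qquad R=1+i\tau,\qquad K=(\xi+i\zeta)R .$$

Then $G=g$ and $\operatorname{Im}K=\sigma$, while $\operatorname{Re}K=\xi-\zeta\tau\to+\infty$. For $s$ near $1$, the number $C=(1-s^m)/K$ therefore has negative real part.

In each case (1) is contradicted. ∎

For symmetric $K$ the last sum in (2.11) vanishes, and what remains is the energy identity behind the P-regular splitting theorem (see Ortega [1972]). For symmetric positive definite $K$, Benzi and Szyld [1997] showed that composing P-regular splittings induces a P-regular splitting. The sufficiency of (2) when $S=0$ is thus known. Theorems 3 and 4 determine how far it extends to nonsymmetric $K$.

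Zhang and Benzi [2009] considered nonsymmetric positive definite $K$, and proved that the iteration converges if $Q$ is symmetric and $P+Q$ is positive definite. Convergence is a different question from the one studied here. For example, $P+Q=1-i$ and $K=k+i\sigma$, with $0<k<\sigma\le\tan(\pi/2m)$, give $|G|>1$ and yet a positive definite $M$.

## 3. Implementation and the Condition Number

Let $K$ now be symmetric positive definite, and let $P$ be nonsymmetric. The conjugate gradient method needs a symmetric preconditioner, and $C_H$ supplies one. Since $C^T$ is the $m$-step matrix of the splitting $K=P^T-Q^T$, the vector $C_Hr$ is the average of two independent runs of (1.2), which can be made in parallel.

The idea of averaging a forward and a reverse iteration appears in Adams and Ong [1989]. They average after every step, whereas here the average is taken once.

The matrix $C_H$ is positive definite exactly when $M$ is, so the conditions of Section 2 apply to it directly. The proof of Theorem 1 also shows that small skew parts affect the condition number only to second order. Let $\kappa$ denote the ratio of the largest to the smallest eigenvalue.

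**Corollary 1.** *Let $K$ be symmetric positive definite, let $T$ be positive definite, and let $\varepsilon\Lambda\le1/7$. With $\gamma=35(\varepsilon\Lambda)^2$,*

$$\frac{1-\gamma}{1+\gamma}\ \le\ \frac{\kappa(C_HK)}{\kappa(I-G_0^m)}\ \le\ \frac{1+\gamma}{1-\gamma}. \tag{3.1}$$

**Proof.** In (2.8) we now have $T_H=I$ and $D=C_0$. Hence $(1+\gamma)C_0\succeq C_H\succeq(1-\gamma)C_0$, and these inequalities are unchanged by congruence. Multiply on both sides by $K^{1/2}$ and compare extreme eigenvalues, using $C_0K=I-G_0^m$. ∎

The formulas of Adams [1983, Section 2.2] for $\kappa(I-G_0^m)$ therefore carry over to these nonsymmetric splittings, within the factors in (3.1).

## 4. Summary and Conclusions

The odd and even criteria for $m$-step preconditioners hold without symmetry under condition (H) and the bounds of Theorem 1. The results of Adams and Morikuni are the symmetric case.

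For positive definite $K$ and $m\ge3$, the asymmetry that the criterion tolerates in the worst case has order $1/m$ for even $m$, and order $1/(1+\rho+\cdots+\rho^{(m-1)/2})$ for odd $m$. An odd number of steps of a divergent splitting is thus safe in the symmetric theory whenever $P$ is positive definite, but for fixed $\rho>1$ it can be spoiled by exponentially small skew parts. This happens even when $K$ is symmetric, and Theorem 2 gives the asymptotic constants.

When $K$ and $P+Q$ are positive definite, the skew part of $P$ needs no restriction, and (2.12) is the exact worst-case condition on the skew part of $K$. If the splitting varies and all steps are measured against a common matrix $W$, the condition is that the angles in (2.10) sum to at most $\pi/2$.

We have not determined the best constants in Theorem 1 for each fixed $m$. It also remains to find the corresponding bounds for parametrized $m$-step preconditioners.
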